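# Matrix–vector complexity of clustering by covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the columns of a $p\times n$ matrix $X$ come from $c$ centred Gaussian classes with covariances $C_1,\dots,C_c$, where $c$ is fixed and $n/p\to c_0$. Kammoun and Couillet showed that a quadratic kernel can cluster such data when $d=\min_{a\ne b}\frac1p\operatorname{tr}(C_a-C_b)^2$ is of order $p^{-1/2}$. We ask how many adaptive products of $X$ or $X^T$ with vectors the task requires. Take any covariances within a small explicit operator-norm distance of the identity, with normalized trace and squared Frobenius deviations $O(d)$, and place them in a random basis. Then order $d^{-2}$ products are necessary to beat guessing by a fixed margin. This many suffice if $d\to0$ and $\sqrt p\,d$ is large enough. At the scale of the kernel method, the cost is therefore linear in $p$. For Gaussian low-rank perturbations of the identity, with rank $r=o(p)$ above a large multiple of $\sqrt p$, we remove the smallness condition. Off an explicit critical surface, accurate clustering then costs either $O(\log^2p)$ products or order $p^2/r^2$.

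**MSC2020 subject classifications:** Primary 62H30, 68Q17; secondary 60B20.

**Keywords and phrases:** Kernel clustering, query complexity, random matrix theory, Gaussian calculus.

## 1. Introduction

**Motivation.** Kernel spectral methods can separate classes that have the same mean [8]. Suppose that $x_1,\dots,x_n\in\mathbb R^p$ come from classes $\mathcal N(0,C_a)$, with $n$ proportional to $p$, and set
$$d=\min_{a\neq b}\frac1p\operatorname{tr}(C_a-C_b)^2 .$$
Kammoun and Couillet [13] proved that the matrix with off-diagonal entries $(x_i^Tx_j)^2$ can have informative eigenvectors already for $d\asymp p^{-1/2}$.

Their procedure starts from the whole Gram matrix of $X=[x_1,\dots,x_n]$. Many cheaper procedures touch the data only through products $Xf$ and $X^Te$. Examples are Krylov iterations, message passing, random features and Nyström approximation. Forming the Gram matrix in this way takes order $p$ products, whereas an isolated principal component takes $O(\log p)$. We study how much of this saving is available when the classes differ only in covariance.

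**Contributions and summary of the results.**

- For arbitrary covariances near the identity, in a random basis, we bound the information that each product gives about the labels (Theorem 1). At the scale of [13] it is $O(1)$ nats, so $o(p)$ products do asymptotically no better than guessing. No low-rank structure is assumed.
- For the random low-rank family used in the experiments of [13], we prove a lower bound of order $\min(p,p^2/r^2)$ on one side of an explicit boundary (Theorem 2).
- When $d\to0$ and $\sqrt p\,d$ is large enough, a landmark method uses $O(d^{-2})$ products (Theorem 3). Corollary 1 lists the cases in which this matches the lower bounds.
- On the other side of the boundary, $O(\log^2p)$ products recover the partition exactly, provided $\log^2p\ll r\ll p$ (Theorem 4). The boundary is obtained by applying the outlier criterion of [1] repeatedly, removing classes as they are found.

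**Related works.** Simchowitz, El Alaoui and Recht [16] proved adaptive matrix–vector lower bounds for computing an isolated rank-$r$ eigenspace. At a fixed spectral gap these have order $r\log p$. We borrow their orthogonalization of queries, and the idea of truncating once a query becomes too informative. Later bounds concern low-rank approximation [2, 12, 20] and ill-conditioned regression [4]. Hardness of these numerical tasks does not imply hardness of estimating labels. Indeed, Theorem 4 can use far fewer than $r$ products.

Statistical limits of first-order methods are obtained in [5, 15] for fixed rank and a fixed number of iterations. Here the rank diverges and the number of products may be proportional to $p$. The bounds of [9] count kernel entries for worst-case kernel $k$-means. We know of no earlier matrix–vector lower bound for clustering by covariance.

The proofs use a Schwinger–Dyson identity on the orthogonal group, in the spirit of [6], and a matrix analogous to the Hessian of the Thouless–Anderson–Palmer free energy [17]. The algorithms combine known ingredients: landmarks [19], the spectral clustering analysis of [14], and the projector of Costeira and Kanade [7].

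*Notations:* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. We set $[M,N]=MN-NM$, and $P^\perp=I-P$ for a projector $P$. Mutual information is $I(\cdot\,;\cdot)$ and relative entropy is $\mathrm{KL}$. The constant $K$ depends only on the fixed model parameters and may change from line to line. All bounds are for $p$ large enough.

## 2. Assumptions and main results

**Assumption 1.** *The number $c\ge2$ and the probabilities $\pi_1,\dots,\pi_c>0$ are fixed, and $n/p\to c_0\in(0,\infty)$. The labels $s_1,\dots,s_n$ are i.i.d. with law $(\pi_a)$ and independent of the covariances. Given labels and covariances, the $x_i\sim\mathcal N(0,C_{s_i})$ are independent.*

In [13] the observations are divided by $\sqrt p$ and the class sizes are deterministic.

A *$k$-query algorithm* obtains $k$ exact products $Xf$ or $X^Te$ and outputs $\hat s\in\{1,\dots,c\}^n$. Each query may depend arbitrarily on earlier answers, a random seed and the law of the data. Computation is unrestricted. The transcript $T$ consists of the seed and the answers.

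Let $\operatorname{acc}$ be the fraction of correct labels, maximized over permutations of the class names. Guessing achieves $\pi_*=\max_a\pi_a$. Let $k_p(\varepsilon)$ be the least $k$ for which some algorithm has $\mathbb E\operatorname{acc}\ge1-\varepsilon$.

**Theorem 1** (Arbitrary spectra). *Let Assumption 1 hold with $C_a=U\Sigma_aU^T$, where $U$ is Haar orthogonal and the $\Sigma_a$ are deterministic with*
$$\max_a\|\Sigma_a-I\|\le\frac1{10(c+c_0)} .\tag{1}$$
*Put $\bar d=\max_a\frac1p\big(\operatorname{tr}(\Sigma_a-I)^2+|\operatorname{tr}(\Sigma_a-I)|\big)$. Uniformly over $k$ and all $k$-query algorithms,*
$$I(s;T)\le Kkp\,\bar d^{\,2}+o(1),\qquad \mathbb E\operatorname{acc}\le\pi_*+K\bar d\sqrt k+o(1).$$

Some restriction like (1) is necessary. For the following family we locate the boundary exactly.

**Assumption 2.** *We have $C_a=I+\frac{\theta_a}pW_aW_a^T$, where the $\theta_a>0$ are fixed and the $W_a$ are independent $p\times r$ standard Gaussian matrices. The classes are ordered so that $\pi_1\theta_1\ge\dots\ge\pi_c\theta_c$.*

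Let $j_*$ be the smallest $j$ such that
$$c_0(\pi_j\theta_j)^2\le\pi_j+\dots+\pi_c,\tag{2}$$
with $j_*=c+1$ if there is none. When $j_*<c$, put $\varepsilon_*=\sum_{a\ge j_*}\pi_a-\max_{a\ge j_*}\pi_a>0$.

**Theorem 2** (The expensive phase). *Let Assumptions 1 and 2 hold. Suppose that $j_*<c$ and that (2) is strict at $j_*$. There is $\epsilon_0>0$ such that, uniformly over $k,r\le\epsilon_0p$ and all $k$-query algorithms,*
$$\mathbb E\operatorname{acc}\le1-\varepsilon_*+K\frac rp\sqrt k+o(1).\tag{3}$$
*If moreover $j_*=1$, that is, $c_0\max_a(\pi_a\theta_a)^2<1$, then*
$$I(s;T)\le K\Big(1+\frac{kr^2}p\Big).\tag{4}$$

The next two results show that these bounds are sharp. They are proved in the appendices.

**Theorem 3** (Landmarks). *Let Assumption 1 hold with deterministic covariances satisfying $\|C_a\|\le B$. For every $\varepsilon>0$ there is $K_\varepsilon$, depending also on $B$ and the model parameters, with the following property. If $d\to0$ and $d\ge K_\varepsilon p^{-1/2}$, a polynomial-time algorithm using at most $K_\varepsilon d^{-2}$ products has $\operatorname{acc}\ge1-\varepsilon$ with probability tending to one.*

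**Theorem 4** (The cheap phase). *Let Assumptions 1 and 2 hold, with $r/\log^2p\to\infty$ and $r=o(p)$. A polynomial-time algorithm using $O(\log^2p)$ products finds the classes $1,\dots,j_*-1$ exactly, up to their names, with probability tending to one. If $j_*\ge c$, it therefore finds the whole partition.*

Under Assumption 2 with $r=o(p)$, with probability tending to one, the $\|C_a\|$ are bounded and $d\asymp r/p$. Applying Theorem 3 conditionally on the covariances gives the following.

**Corollary 1.** *Fix $\varepsilon>0$ and take $K_\varepsilon$ large enough.*

1. *In the setting of Theorem 1, suppose that $\bar d=O(d)$, $K_\varepsilon p^{-1/2}\le d=o(1)$ and $\varepsilon<1-\pi_*$. Then $k_p(\varepsilon)\asymp d^{-2}$.*
2. *Under Assumptions 1 and 2, suppose that $K_\varepsilon\sqrt p\le r=o(p)$. If $j_*\ge c$, then $k_p(\varepsilon)=O(\log^2p)$. If $j_*<c$, (2) is strict at $j_*$ and $\varepsilon<\varepsilon_*$, then $k_p(\varepsilon)\asymp p^2/r^2$.*

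**Remark 1.** The lower bounds also hold for the covariances $RC_aR^T$, for any deterministic invertible $R$. Indeed, a product with $RX$ can be simulated by one with $X$.

**Remark 2.** The bounds count products and are not bounds on running time. Entrywise nonlinear operations on $X$, such as computing all the norms $|x_i|$, are not free in this model. We do not treat equality in (2) at $j_*<c$, and we do not identify sharp constants.

## 3. Applications: the cost of the quadratic kernel

**A linear number of products is needed.** Take two equally likely classes with $\Sigma_{1,2}=I\pm\Delta$ satisfying (1), where $\operatorname{tr}\Delta=0$ and $\operatorname{tr}\Delta^2=\nu\sqrt p$. For instance, $\Delta$ may have full rank, with eigenvalues $\pm\sqrt\nu\,p^{-1/4}$. The mixture itself has covariance exactly $I$.

For balanced classes, [13, Theorem 5 and Remark 6] give a kernel eigenvector whose squared alignment with the labels tends to $1-2/(c_0\nu^2)$, provided $\nu>\sqrt{2/c_0}$ and $\nu\ne\sqrt2$. In contrast, Theorem 1 gives
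$$\mathbb E\operatorname{acc}\le\tfrac12+K\nu\sqrt{k/p}+o(1).$$
For fixed $\nu$, this rules out $o(p)$ landmarks and $o(p)$ random features of the form $\varphi(e^Tx)$. It also rules out unsupervised gradient training of a network that reads the data through a linear layer of width $w$, for $t$ steps, whenever $wt=o(p)$. For large $\nu$ the optimal cost has order $p/\nu^2$. The method of [13] can thus be made cheaper by a factor of order $\nu^2$, and by no more.

**The kernel asymptotics do not determine the cost.** Under Assumption 2, take two equally likely classes with $\theta_1=\theta_2=\theta$ and $r\sim\kappa\sqrt p$. The formulas of [13] depend on $(\theta,\kappa)$ only through $\nu=\theta^2\kappa/2$. At the same value of $\nu$, order $p$ products are needed to beat guessing if $\theta<2/\sqrt{c_0}$. If $\theta>2/\sqrt{c_0}$, then $O(\log^2p)$ products give exact recovery. The parameters simulated in [13] satisfy $c_0(\pi_a\theta_a)^2>1$ for every $a$, so they belong to the cheap phase.

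**Removing a class can expose others.** Let $c_0=1$, $\pi=(\frac12,\frac14,\frac14)$ and $\theta_a=\theta\in(2,4)$. Only the first class creates outliers in the sample covariance. Nevertheless, the whole partition is cheap for $\theta>2\sqrt2$. For $\theta<2\sqrt2$, separating the last two classes is expensive.

## 4. Mathematical tools and preliminary results

### 4.1. Mathematical tools

1. *Concentration and nets* (see [18]). An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2L^2}$. For $N\ge m$, the singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$. The unit ball and sphere of $\mathbb R^m$ have $\delta$-nets of size at most $(1+2/\delta)^m$. An operator norm is at most twice the maximum of the bilinear form over $\frac14$-nets.

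2. *Logarithmic Sobolev inequality* [10]. If $\mu$ has a smooth positive density $\ell$ with respect to the standard Gaussian law $\mu_0$, then $\mathrm{KL}(\mu\|\mu_0)\le\frac12\mathbb E_\mu|\nabla\log\ell|^2$.

3. *Entropy inequality.* For any two laws, $\mathbb E_\mu\varphi\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^\varphi$. In particular,
$$\mu(\mathcal A)\le\frac{\mathrm{KL}(\mu\|\mu_0)+\log2}{\log(1/\mu_0(\mathcal A))}.\tag{5}$$

### 4.2. Preliminary results

**Lemma 1.** *Every algorithm satisfies $\mathbb E\operatorname{acc}\le\pi_*+\sqrt{(I(s;T)+\log c!)/(2n)}$.*

*Proof.* If $s$ and $T$ were independent, Hoeffding's lemma would give $\mathbb Ee^{un(\operatorname{acc}-\pi_*)}\le c!\,e^{nu^2/8}$ for $u>0$. Apply the entropy inequality and optimize over $u$. □

#### 4.2.1. A normal form for the queries

By conditioning on the seed, we may assume that the algorithm is deterministic. We give it $k$ rounds, each with two queries $e_t\in\mathbb R^p$ and $f_t\in\mathbb R^n$ determined by the earlier rounds. After orthogonalization, and adding arbitrary queries where necessary, $E_t=[e_1,\dots,e_t]$ and $F_t=[f_1,\dots,f_t]$ have orthonormal columns. We may take $k\le\min(n,p)$, since that many rounds reveal $X$.

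Put $P_t=E_tE_t^T$ and $Q_t=F_tF_t^T$. The map $\Pi_tM=M-P_t^\perp MQ_t^\perp$ is an orthogonal projection on matrices. Using auxiliary independent standard Gaussian vectors $g_t,g_t'$, record the answers as
$$y_t=P_{t-1}^\perp Xf_t+P_{t-1}g_t,\qquad y_t'=Q_t^\perp X^Te_t+Q_tg_t'.\tag{6}$$
Let $T_t=(y_j,y_j')_{j\le t}$ and $\mathcal F_t=\sigma(s,T_t)$. Telescoping gives
$$\bar X_t:=\Pi_tX=\sum_{j\le t}\big(P_{j-1}^\perp y_jf_j^T+e_jy_j'^{\,T}Q_j^\perp\big).\tag{7}$$
Thus $T_k$ determines the original answers, and we may take $T=T_k$.

Let $\mathbb P_0$ be the law under which $X$ is standard Gaussian and independent of $s$. The summands in (7) lie in mutually orthogonal subspaces. By induction, under $\mathbb P_0$ the vectors (6) are independent standard Gaussians. Also, given $T_t$, the matrix $X$ has the law of $\bar X_t+P_t^\perp Z'Q_t^\perp$ with $Z'$ standard Gaussian.

#### 4.2.2. Information gained in one round

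In either of our models, let $L_s(X)$ be the density of $X$ given $s$ with respect to the standard Gaussian law. Set
$$\Theta_t=\mathbb E[\nabla\log L_s(X)\mid\mathcal F_t].$$

**Lemma 2.** *Let $\mathcal R_t\in\mathcal F_t$, $0\le t<k$, be decreasing events. Define $\tilde T$ by keeping round $t$ of $T$ on $\mathcal R_{t-1}$ and replacing it by fresh standard Gaussian vectors otherwise. Then*
$$I(s;\tilde T)\le\mathrm{KL}\big(\operatorname{Law}(s,\tilde T)\,\|\,\mathbb P_0\big)\le\sum_{t=1}^k\mathbb E\big[\mathbf 1_{\mathcal R_{t-1}}\|\Theta_t\|^2\big].$$

*Proof.* The first inequality holds because $s$ and $T$ are independent under $\mathbb P_0$. The density of $T_t$ given $s$, relative to $\mathbb P_0$, is
$$\ell_t=\mathbb E_{Z'}L_s(\bar X_t+P_t^\perp Z'Q_t^\perp).$$
The projectors depend only on $T_{t-1}$. Hence (7) and Bayes' formula give
$$\nabla_{y_t}\log\ell_t=P_{t-1}^\perp\Theta_tf_t,\qquad \nabla_{y_t'}\log\ell_t=Q_t^\perp\Theta_t^Te_t.$$
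Apply the logarithmic Sobolev inequality to the conditional density $\ell_t/\ell_{t-1}$. It bounds the conditional relative entropy of round $t$ by $\mathbb E[\|\Theta_t\|^2\mid\mathcal F_{t-1}]$.

The first failure of the events $\mathcal R_t$ occurs at the same time for $T$ and $\tilde T$. Later rounds of $\tilde T$ contribute nothing, so the chain rule finishes the proof. □

#### 4.2.3. An estimate on the orthogonal group

**Lemma 3.** *Let $\Psi,\Psi_b,R_b$ be symmetric $p\times p$ matrices, and put $M=U\Psi U^T$ and $M_b=U\Psi_bU^T$. Let $\langle\cdot\rangle$ be expectation under Haar measure tilted by $\exp(\frac12\sum_b\operatorname{tr}M_bR_b)$. With $\beta=\frac2p\sum_b\|R_b\|$,*
$$\Big\|\langle M\rangle-\frac{\operatorname{tr}\Psi}pI\Big\|\le\beta\,\|\langle M^2\rangle\|^{1/2}\max_b\|\langle M_b^2\rangle\|^{1/2}.$$

*Proof.* For $i<j$, let $Y_{ij}$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. Then
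$$\sum_{i<j}Y_{ij}^2=-(p-1)I,\qquad \sum_{i<j}Y_{ij}MY_{ij}=M-(\operatorname{tr}M)I.$$
Consequently $\sum_{i<j}[Y_{ij},[Y_{ij},M]]=-2pM+2(\operatorname{tr}\Psi)I$.

Put $N=\sum_b[M_b,R_b]$. Along $U\mapsto e^{uY_{ij}}U$, the exponent of the tilt has derivative $-N_{ij}$ at $u=0$. Invariance of Haar measure therefore yields $\langle[Y_{ij},[Y_{ij},M]]\rangle=\langle N_{ij}[Y_{ij},M]\rangle$. Summing over $i<j$ gives
$$\langle M\rangle-\frac{\operatorname{tr}\Psi}pI=\frac1{2p}\sum_b\big\langle MM_bR_b-MR_bM_b-M_bR_bM+R_bM_bM\big\rangle.$$
Test each of the four terms against two unit vectors and apply Cauchy–Schwarz. Each has norm at most $\|R_b\|\,\|\langle M^2\rangle\|^{1/2}\|\langle M_b^2\rangle\|^{1/2}$. □

## 5. Proof of the main results

Let $D_a$ be the diagonal projector onto the indices of class $a$, and let $n_a=\operatorname{tr}D_a$.

### 5.1. Proof of Theorem 1

Take $\Psi_a=I-\Sigma_a^{-1}$ and $R_a=XD_aX^T$ in Lemma 3. The tilted measure is the posterior law of $U$ given $(s,X)$, and
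$$\nabla\log L_s(X)=\sum_a\langle M_a\rangle XD_a.\tag{8}$$
By (1), $\|\Sigma_a-I\|\le\frac1{20}$. The identity $u/(1+u)=u-u^2/(1+u)$ then gives
$$\tfrac1p\operatorname{tr}\Psi_a^2\le2\bar d,\qquad \big|\tfrac1p\operatorname{tr}\Psi_a\big|\le2\bar d,\qquad \|\Psi_a\|\le\frac1{9.5(c+c_0)}.$$
We have $\sum_a(1+\sqrt{c_0\pi_a})^2\le2(c+c_0)$. Concentration of the class sizes and of singular values thus gives $\beta\le4.5(c+c_0)$, except with exponentially small probability. On this event $\beta\|\Psi_a\|\le\frac12$.

Put $v=\max_a\|\langle M_a^2\rangle\|$ and note that $\|\langle M_a^4\rangle\|\le\|\Psi_a\|^2v$. Lemma 3 with $\Psi=\Psi_a^2$ gives $v\le2\bar d+v/2$, so $v\le4\bar d$. A second application, with $\Psi=\Psi_a$, gives
$$\|\langle M_a\rangle\|\le2\bar d+\beta v\le K\bar d.$$
The norm of (8) is therefore at most $K\bar d\sqrt p$ on this event, and it is always at most $c\|X\|$. By Jensen's inequality, $\mathbb E\|\Theta_t\|^2\le Kp\bar d^{\,2}+e^{-p/K}$. Apply Lemma 2 without stopping, and then Lemma 1. □

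### 5.2. Proof of Theorem 2

We first prove (4), assuming that $\lambda:=\sqrt{c_0}\max_a\pi_a\theta_a<1$.

The preceding argument is not available here. Given $s$ and all of $X$, the sample covariance of class $a$ reveals part of $W_a$ as soon as $c_0\pi_a\theta_a^2>1$, which is compatible with $\lambda<1$. We must instead control the posterior given the transcript, and use the fact that the queries know little about $s$.

We choose a small $\eta>0$, and then $\epsilon_0$ small in terms of $\eta$. In Steps 1–4, the constants $K,K_0,K_1$ do not depend on $\eta$ or $\epsilon_0$. An event is *likely* if it fails with probability at most $e^{-\gamma p}$, where $\gamma>0$ may depend on $\eta$.

#### 5.2.1. Step 1: Good events

Write $X=Z+S$, where
$$S=p^{-1/2}\sum_aW_aV_a^T,\qquad V_a=\Lambda_aG_a,\qquad\Lambda_a=\sqrt{\theta_a}D_a.$$
Here $Z$ and the $n\times r$ matrices $G_a$ are standard Gaussian, and $Z,s,(W_a),(G_a)$ are independent. Differentiating $L_s(X)=\mathbb E_S\exp(\operatorname{tr}S^TX-\frac12\|S\|_F^2)$ shows that $\Theta_t=\mathbb E[S\mid\mathcal F_t]$. Put
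$$\Xi_a=\begin{pmatrix}W_a\\G_a\end{pmatrix},\qquad \omega_a=c_0\pi_a\theta_a,\qquad J_{a,t}=\begin{pmatrix}P_t&0\\0&Q_t\Lambda_a\end{pmatrix},\qquad\rho_t=\max_a\frac{\|J_{a,t}\Xi_a\|}{\sqrt p}.$$
Thus $\rho_t$ measures the alignment of the queries with the hidden factors $\Xi=(\Xi_a)_a$.

Define $z_t,z_t'$ by (6) with $Z$ in place of $X$, so that
$$y_t=z_t+P_{t-1}^\perp Sf_t,\qquad y_t'=z_t'+Q_t^\perp S^Te_t.\tag{9}$$
Given $(s,\Xi)$, the algorithm makes adaptive queries to $Z$. Hence $A_t=[z_1,\dots,z_t]$ and $B_t=[z_1',\dots,z_t']$ are standard Gaussian matrices independent of $(s,\Xi)$. By (7),
$$\Pi_tZ=A_tF_t^T+E_tB_t^T-E_t\Gamma_tF_t^T.\tag{10}$$
Here $(\Gamma_t)_{ij}$ equals $e_i^Tz_j$ for $i<j$ and $f_j^Tz_i'$ for $j\le i$. The entries added in each round are conditionally independent standard normals, so $\Gamma_t$ is also a standard Gaussian matrix.

Let $\chi$ clip each coordinate to $[-R,R]$, where $R$ is large in terms of $\eta$. Let $\mathcal E$ be the event that, for all $a,b$ and $t\le k$:

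- **(E1)** $\|\Xi_a\|\le K_0\sqrt p$, $\ \|W_b^TW_a/p-\delta_{ab}I\|\le\eta^2$ and $\|V_a^TV_a/p-\omega_aI\|\le\eta^2$.
- **(E2)** $\|X\|\le K_0\sqrt p$, $\ \|\Gamma_t\|\le\eta\sqrt p$, $\ \|A_t^TA_t/p-I\|\le\eta$ and $\|B_t^TD_aB_t/p-c_0\pi_aI\|\le\eta$.
- **(E3)** $|B_tv-\chi(B_tv)|\le\eta\sqrt p$ for every unit vector $v$.
- **(E4)** $|F_t^T(D_a-\pi_aI)z_t'|\le\eta\sqrt p$.

The event $\mathcal E$ is likely. Conditions (E1) and (E2) follow from the singular value bounds. For fixed $v$, the left side of (E3) is a 1-Lipschitz function of a standard Gaussian vector, with mean at most $\eta\sqrt p/3$ when $R$ is large. A net of size $(K/\eta)^k$ makes the bound uniform. In (E4), the vector is conditionally Gaussian with covariance at most $I_t$.

For $0\le t<k$, put $\mathcal L_t=\operatorname{span}(f_1,\dots,f_{t+1},y_1',\dots,y_t')$, which is determined by $T_t$. Let $\mathcal R_t$ be the event that
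$$|u^T(D_a-\pi_aI)\chi(w)|\le\eta\sqrt p\tag{11}$$
for all $a$ and all $u,w\in\mathcal L_t$ with $|u|\le1$ and $|w|\le(1+\sqrt{c_0})\sqrt p$. These events decrease with $t$.

Under $\mathbb P_0$, the labels are independent of $\mathcal L_{k-1}$. For fixed $u,w$, Hoeffding's inequality bounds the probability that the left side of (11) exceeds $\eta\sqrt p/2$ by $2e^{-\eta^2p/2R^2}$. A net of size $(K/\eta)^{4k}$ now gives, for some $\gamma>0$,
$$\mathbb P_0(\mathcal R_{k-1}^c)\le e^{-\gamma p}.\tag{12}$$

#### 5.2.2. Step 2: Expression of the posterior gradient

By (7) and (9), the density of $\Xi$ given $\mathcal F_t$ is proportional to $e^{-\mathcal H_t}$, where
$$\mathcal H_t(\Xi)=\tfrac12\sum_a\|\Xi_a\|_F^2+\tfrac12\|\bar X_t-\Pi_tS\|_F^2.$$
Omitting the index $t$, we have
$$\nabla_{W_a}\mathcal H=W_a-p^{-1/2}(\bar X-\Pi S)V_a,\qquad\nabla_{G_a}\mathcal H=G_a-p^{-1/2}\Lambda_a(\bar X-\Pi S)^TW_a.$$
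Use $\Pi S=PS+P^\perp SQ=SQ+PSQ^\perp$, and $V_b^TV_a=0$ for $b\neq a$. This gives
$$p^{-1/2}(\Pi S)V_a=PW_a\frac{V_a^TV_a}p+\sum_bP^\perp W_b\frac{V_b^TQV_a}p,$$
$$p^{-1/2}(\Pi S)^TW_a=\sum_bQV_b\frac{W_b^TW_a}p+\sum_bQ^\perp V_b\frac{W_b^TPW_a}p.$$
Let $\mathcal G_t$ be the event that (E1) holds and $\rho_t\le\eta$. We have shown that
$$\nabla_{\Xi_a}\mathcal H_t=\mathcal M_{a,t}\Xi_a+\sum_{j=1}^{3c+1}Y_j\,\Xi_{b_j}\Delta_j,\tag{13}$$
where
$$\mathcal M_{a,t}=\begin{pmatrix}I+\omega_aP_t&-p^{-1/2}\bar X_t\Lambda_a\\-p^{-1/2}\Lambda_a\bar X_t^T&I+\Lambda_aQ_t\Lambda_a\end{pmatrix}.$$
The matrices $\mathcal M_{a,t}$ and $Y_j$ are $\mathcal F_t$-measurable, and $\|Y_j\|\le K$. The $r\times r$ matrices $\Delta_j$ satisfy $\|\Delta_j\|\le\eta^2$ on $\mathcal G_t$.

#### 5.2.3. Step 3: Invertibility of the linear part

This is the only step that uses $\lambda<1$.

**Proposition 1.** *There is $K_1\ge1$ such that, for small $\eta$, we have $\|\mathcal M_{a,t}^{-1}\|\le K_1$ on $\mathcal E\cap\mathcal G_t\cap\mathcal R_{t-1}$.*

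*Proof.* On this event $\|P_tS\|+\|SQ_t\|\le K\eta\sqrt p$. By (10) and (E2),
$$\|\bar X_t-A_tF_t^T-E_tB_t^T\|\le K\eta\sqrt p.$$
Define
$$N_1=p^{-1/2}A_tF_t^T\Lambda_a,\qquad N_2=p^{-1/2}\Lambda_aB_tE_t^T,\qquad N=\begin{pmatrix}0&N_1\\N_2&0\end{pmatrix}.$$
By (E2), the matrices $N_2^TN_2$ and $N_1^TN_1$ are within $K\eta$ of $\omega_aP_t$ and $\Lambda_aQ_t\Lambda_a$, respectively. Therefore
$$\|\mathcal M_{a,t}-(I-N)^T(I-N)\|\le K\eta.\tag{14}$$

We claim that
$$\|F_t^T(D_a-\pi_aI)B_t\|\le K\eta\sqrt p.\tag{15}$$
The last column is covered by (E4). For $j<t$, (9) gives
$$z_j'=(y_j'+Q_jS^Te_j)-S^Te_j,$$
and the vector in parentheses lies in $\mathcal L_{t-1}$. For each unit $v$ there is thus $w\in\mathcal L_{t-1}$ with
$$|B_{t-1}v-w|=|S^TE_{t-1}v|\le K\eta\sqrt p.$$
In particular $|w|\le(1+\sqrt{c_0})\sqrt p$. Since $\chi$ is 1-Lipschitz, (E3) gives $|B_{t-1}v-\chi(w)|\le K\eta\sqrt p$. The columns of $F_t$ lie in $\mathcal L_{t-1}$, so (11) proves (15).

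It follows from (15) and (E2) that
$$\|N_1N_2\|\le\frac{\theta_a}p\|A_t\|\,\|F_t^TD_aB_t\|\le\theta_a\pi_a\sqrt{c_0}+K\eta\le\frac{1+\lambda}2.$$
Both $N_1$ and $N_2$ are bounded, so block inversion gives $\|(I-N)^{-1}\|\le K$. Now use (14). □

#### 5.2.4. Step 4: Control of the posterior

Let $\mathcal U_t\in\mathcal F_t$ be the event that $\|\bar X_t\|\le2K_0\sqrt p$ and $\|\mathcal M_{a,t}^{-1}\|\le K_1$ for all $a$. A dot denotes the Frobenius inner product.

**Proposition 2.** *On $\mathcal U_t$, every $\mathcal F_t$-measurable direction $h$ with $\|h\|_F\le\sqrt p$ satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal G_t}e^{h\cdot\nabla\mathcal H_t}\mid\mathcal F_t\big]\le e^{K\|h\|_F^2}.$$

*Proof.* Let $\Xi$ satisfy $\mathcal G_t$. Along $\Xi-uh$, $0\le u\le1$, the second derivative of $\mathcal H_t$ is
$$\|h\|_F^2+\|\Pi_t\dot S\|_F^2-(\bar X_t-\Pi_tS)\cdot\ddot S.$$
On this segment $\|\dot S\|_F\le K\|h\|_F$ and $\|\bar X_t-\Pi_tS\|\le K\sqrt p$. The nuclear norm of $\ddot S$ is at most $K\|h\|_F^2/\sqrt p$. Taylor's formula therefore gives
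$$\mathbf 1_{\mathcal G_t}e^{h\cdot\nabla\mathcal H_t(\Xi)}e^{-\mathcal H_t(\Xi)}\le e^{K\|h\|_F^2}e^{-\mathcal H_t(\Xi-h)}.$$
Integrate over $\Xi$. □

We draw two consequences.

**The next queries remain poorly aligned.** The matrix $J_{a,t+1}$ is $\mathcal F_t$-measurable, bounded, and of rank at most $2k$. For unit vectors $u$ in its range and $v\in\mathbb R^r$, on $\mathcal U_t$ we can write
$$u^TJ_{a,t+1}\mathcal M_{a,t}^{-1}(\nabla_{\Xi_a}\mathcal H_t)v=h\cdot\nabla\mathcal H_t,\qquad\|h\|_F\le K.$$
By Proposition 2 and Chernoff's bound, the probability that $\mathcal U_t\cap\mathcal G_t$ holds and this quantity exceeds $\eta\sqrt p/4$ is at most $e^{-\eta^2p/K}$. Take a union bound over $a$, $t$ and nets of total size $9^{2k+r}$. We obtain a likely event $\mathcal E'\subset\mathcal E$ on which, for all $a$ and $t<k$,
$$\mathcal U_t\cap\mathcal G_t\quad\text{implies}\quad\|J_{a,t+1}\mathcal M_{a,t}^{-1}\nabla_{\Xi_a}\mathcal H_t\|\le\eta\sqrt p/2.$$
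In that case (13) gives $\rho_{t+1}\le\eta/2+K\eta^2\le\eta$, so $\mathcal G_{t+1}$ holds. If $\mathcal R_t$ also holds, Proposition 1 and $\|\bar X_{t+1}\|\le2\|X\|$ give $\mathcal U_{t+1}$. Since $\mathcal M_{a,0}=I$ and $\rho_0=0$, induction proves
$$\mathcal E'\cap\mathcal R_{t-1}\subset\mathcal U_t\cap\mathcal G_t\qquad(1\le t\le k).\tag{16}$$

**The posterior mean is small.** On $\mathcal U_t$, define the finite quantity
$$v_t=\max_a\sup_{|\xi|=1}\mathbb E\big[\mathbf 1_{\mathcal G_t}|\Xi_a^T\xi|^2\mid\mathcal F_t\big]^{1/2}.$$
By (13),
$$\Xi_a^T\xi=(\nabla_{\Xi_a}\mathcal H_t)^T\mathcal M_{a,t}^{-1}\xi-\sum_j\Delta_j^T\Xi_{b_j}^TY_j^T\mathcal M_{a,t}^{-1}\xi.$$
Proposition 2 and $x^2\le e^x+e^{-x}$ bound the truncated second moment of each of the $r$ coordinates of the first term by $K$. The vectors $Y_j^T\mathcal M_{a,t}^{-1}\xi$ are bounded and $\mathcal F_t$-measurable. Minkowski's inequality thus gives $v_t\le K\sqrt r+K\eta^2v_t$, and so $v_t^2\le Kr$.

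For unit vectors $\xi,\xi'$ we have $|\xi^TS\xi'|\le p^{-1/2}\sum_a|W_a^T\xi|\,|G_a^T\Lambda_a\xi'|$. By Cauchy–Schwarz,
$$\big\|\mathbb E[\mathbf 1_{\mathcal G_t}S\mid\mathcal F_t]\big\|\le Kr/\sqrt p\qquad\text{on }\mathcal U_t.\tag{17}$$

#### 5.2.5. Concluding

Fix $\eta$ and $\epsilon_0$. By (16), (17) and Jensen's inequality,
$$\mathbb E\big[\mathbf 1_{\mathcal R_{t-1}}\|\Theta_t\|^2\big]\le\frac{Kr^2}p+2\,\mathbb E\big[\mathbf 1_{(\mathcal E')^c}\|S\|^2\big].$$
The last term is exponentially small, because $\mathbb E\|S\|^4\le Kp^2$. The relative entropy $\mathcal D$ in Lemma 2 is therefore at most $Kkr^2/p+o(1)$.

The event $\mathcal R_{k-1}$ holds for $(s,T)$ exactly when it holds for $(s,\tilde T)$. Hence (5) and (12) give $\mathbb P(\mathcal R_{k-1}^c)\le(\mathcal D+\log2)/(\gamma p)$. On $\mathcal R_{k-1}$ the two transcripts coincide. Revealing $\tilde T$, then the indicator of this event, and then $T$, we get
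$$I(s;T)\le I(s;\tilde T)+\log2+\mathbb P(\mathcal R_{k-1}^c)\,n\log c\le K(1+\mathcal D).$$
This proves (4).

For general $j_*$, give the algorithm the positions, labels and values of all observations in classes $a<j_*$. Given their positions, the remaining labels and columns are independent of this information. Each product with $X$ can be simulated by one product with the remaining submatrix.

With $q=\sum_{a\ge j_*}\pi_a$, this submatrix follows the same model, with limiting aspect ratio $c_0q$ and class probabilities $\pi_a/q$. Strictness in (2) says that $c_0q(\pi_a\theta_a/q)^2<1$ for all $a\ge j_*$. Thus (4) applies, conditionally on the number of columns, which is $qn+O(n^{2/3})$ with probability tending to one. By the proof of Lemma 1, the expected fraction of these columns labelled correctly is at most
$$\max_{a\ge j_*}\pi_a/q+Kr\sqrt k/p+o(1).$$
Counting all other columns as correct gives (3). □

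## Appendix A. Proof of Theorem 3

Take $m=\lceil\tau/d^2\rceil$ with $\tau$ a large constant. Then $m\to\infty$, and $m/n$ is as small as we wish when $K_\varepsilon$ is large. With $2m$ products, read $x_1,\dots,x_m$ and compute
$$\Phi_{ij}=|x_i^Tx_j|/\sqrt p,\qquad i>m,\ j\le m.$$
The estimates below hold with probability tending to one, with $K$ independent of $\tau$.

Condition on the labels and on the landmarks, whose matrix has norm at most $K\sqrt p$. Row $i$ of $M=\mathbb E\Phi$ is $\mu_{s_i}$, where
$$\mu_{a,j}=\mathbb E|\mathcal N(0,1)|\,(x_j^TC_ax_j/p)^{1/2}.$$
In Frobenius norm, $\Phi$ is a $K$-Lipschitz function of the underlying standard Gaussian variables. Concentration and nets give $\|\Phi-M\|\le K\sqrt n$.

Fix $a\ne b$, and put $\Delta=C_a-C_b$ and $d'=\frac1p\operatorname{tr}\Delta^2\ge d$. Since $\operatorname{tr}\Delta C_a-\operatorname{tr}\Delta C_b=pd'$, some $l\in\{a,b\}$ has $|\operatorname{tr}\Delta C_l|\ge pd'/2$. For a landmark of class $l$, the variable $x_j^T\Delta x_j/p$ has mean $\frac1p\operatorname{tr}\Delta C_l$ and variance at most $2B^2d'/p=o(d'^2)$. Hence at least $\pi_lm/2$ landmarks satisfy $|x_j^T\Delta x_j|/p\ge d/4$. As $x_j^TC_ax_j/p\le K$ for all $a,j$, we obtain
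$$\min_{a\ne b}|\mu_a-\mu_b|\ge\sqrt\tau/K.$$

Let $\hat M$ be a best rank-$c$ approximation of $\Phi$. Then $\|\hat M-M\|_F\le2\sqrt{2c}\,\|\Phi-M\|$. Among the at most $n^c$ choices of $c$ rows of $\hat M$ as centres, take the one with least $k$-means cost. Let $\tilde M$ replace each row by its nearest centre. Comparison with the rows closest to the $\mu_a$ gives $\|\tilde M-\hat M\|_F\le2\|\hat M-M\|_F$. Thus $\|\tilde M-M\|_F^2\le Kn$.

All but $Kn/\tau$ rows of $\tilde M$ therefore lie at distance less than $\frac12\min_{a\ne b}|\mu_a-\mu_b|$ from their class mean. For large $\tau$, each of these $c$ disjoint balls contains a centre, and hence exactly one. The error is at most $K/\tau+m/n\le\varepsilon$. □

## Appendix B. Proof of Theorem 4

Suppose that $c_0(\pi_1\theta_1)^2>1$, and let $\mathcal T=\{a:\pi_a\theta_a=\pi_1\theta_1\}$. It suffices to recover the classes in $\mathcal T$. Once the classes before $j$ are removed, the remaining columns follow the same model with parameters $c_0q$ and $\pi_a/q$, where $q=\pi_j+\dots+\pi_c$. The step can then be repeated as long as (2) fails at $j$.

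We condition on $s$. Matrix errors $o(1)$ are in operator norm and in probability. We use the following consequence of spherical concentration and nets. If $M$ is a bounded $n\times n$ matrix and $\mathcal V$ is an independent uniform orthonormal frame with $o(n)$ columns, then
$$\mathcal V^TM\mathcal V=\tfrac1n(\operatorname{tr}M)I+o(1).\tag{18}$$

### B.1. The projector onto the leading outliers

This step is the usual outlier calculation [3], extended to rank $o(p)$ as in [11]. Use the notation $V_a,\omega_a$ of Section 5.2. Given $(V_a)$, the rows of $X$ are independent Gaussian vectors with covariance
$$\Sigma=I+\tfrac1p\sum_aV_aV_a^T=I+\mathcal V\Omega\mathcal V^T,\qquad\Omega=\operatorname{diag}(\omega_aI_r)+o(1).$$
Here block $a$ of $\mathcal V$ is an orthonormal basis of the range of $V_a$. Thus $\mathcal Y=X^TX/p=\Sigma^{1/2}\mathcal W\Sigma^{1/2}$, with $\mathcal W$ an independent white Wishart matrix.

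Let $\mathfrak m$ be the Marchenko–Pastur Stieltjes transform with ratio $c_0$. By (18),
$$g(z):=\mathcal V^T(\mathcal W-z)^{-1}\mathcal V=\mathfrak m(z)I+o(1),$$
uniformly on compact sets disjoint from $[0,(1+\sqrt{c_0})^2]$. Woodbury's identity gives
$$\mathcal V^T(\mathcal Y-z)^{-1}\mathcal V=(I+\Omega)^{-1/2}\big(I+zg(z)\Omega(I+\Omega)^{-1}\big)^{-1}g(z)(I+\Omega)^{-1/2}.$$
The outliers are the points where the middle factor fails to exist. Block $a$ of the right side converges to $\mathfrak m(z)/[1+\omega_a(1+z\mathfrak m(z))]$ times the identity.

To the right of the bulk, this denominator vanishes only if $\omega_a>\sqrt{c_0}$. It then has a simple zero at $(1+\omega_a)(1+c_0/\omega_a)$, which increases with $\omega_a$. The eigenvalues near the largest zero are therefore separated from the others by a fixed gap. Let $H$ be their spectral projector. Taking residues,
$$\mathcal V^TH\mathcal V=\zeta\operatorname{diag}(\mathbf 1_{a\in\mathcal T}I_r)+o(1),\qquad\zeta=\frac{1-c_0/\omega_1^2}{1+c_0/\omega_1}\in(0,1).\tag{19}$$
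This gives $\operatorname{rank}H\ge|\mathcal T|r$. Deleting the spikes in $\mathcal T$ changes $\mathcal W^{1/2}\Sigma\mathcal W^{1/2}$ by rank $|\mathcal T|r$ and leaves no eigenvalue above the gap. Hence equality holds.

Write $H=\hat V\hat V^T$ with $\hat V$ orthonormal. By (19), we can choose $\hat V$ so that its inner products with the blocks of $\mathcal V$ in $\mathcal T$ form the matrix $\sqrt\zeta I+o(1)$. Its inner products with the other blocks are $o(1)$.

Given $(V_a)$, the law of $H$ is invariant under rotations fixing the range of $\mathcal V$ pointwise. Moreover, $D_a$ commutes with $\mathcal V\mathcal V^T$. Applying (18) in the orthogonal complement gives
$$\hat V^TD_a\hat V=\zeta I^{(a)}+\pi_a(1-\zeta)I+o(1),$$
where $I^{(a)}$ projects onto block $a$ and is zero for $a\notin\mathcal T$. Consequently
$$\frac{\operatorname{tr}(HD_aHD_b)}{r\pi_a\pi_b}\to\sigma_{ab}:=\sum_{l\in\mathcal T}\nu_{al}\nu_{bl}>0,\qquad\nu_{al}=1-\zeta+\zeta\frac{\delta_{al}}{\pi_l}.\tag{20}$$

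Give each class in $\mathcal T$ its own *type*, and give all other classes one residual type. Distinct types have distinct vectors $(\nu_{al})_l$, and hence distinct rows of the Gram matrix $\sigma$. The residual row, if present, is the smallest entrywise.

### B.2. A logarithmic number of columns suffices

Fix a set $J$ of $m=\lceil\tau\log p\rceil$ indices, with $\tau$ large. For $i\notin J$, put $h_i=nr^{-1/2}(H_{ij})_{j\in J}$.

The law of $H$ is invariant under independent rotations within the classes. Condition on its orbit, and let $M$ be $H$ or $HD_aH$. Then $M_{jl}$ has mean $\delta_{jl}\operatorname{tr}(D_{s_j}M)/n_{s_j}$ and variance at most $K\operatorname{tr}(M^2)/n^2\le Kr/n^2$. Since $m^2/r\to0$, the submatrix $\frac nrM_{JJ}$ is within $o(1)$ of its mean. In particular $\frac nr\|H_{JJ}\|^2=o(1)$, and (20) gives
$$\frac1{n_a}\sum_{i\notin J,\ s_i=a}h_ih_i^T=\Upsilon_a+o(1),\qquad\Upsilon_a=\operatorname{diag}(\sigma_{as_j})_{j\in J}.$$

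For each class, the matrix with these rows is invariant in law under left rotations. Its polar factor can therefore be coupled with that of a Gaussian matrix. This gives
$$h_i=(\Upsilon_{s_i}^{1/2}+o(1))\,\xi_i,\tag{21}$$
where the $\xi_i\in\mathbb R^m$ are independent standard Gaussians and the error matrix is common to each class.

The empirical fourth-moment tensors of the $\xi_i$ in each class converge to their means in Frobenius norm, because $m^4/n\to0$. Uniformly over distinct $j,l\in J$, it follows that
$$\frac1n\sum_{i\notin J}\Big(\tfrac13h_{ij}^4+\tfrac13h_{il}^4-2h_{ij}^2h_{il}^2\Big)=\sum_a\pi_a(\sigma_{as_j}-\sigma_{as_l})^2+o(1).$$
Thresholding sorts $J$ by type. With probability tending to one, each type occupies a fixed positive fraction of $J$.

For each $i\notin J$, average $h_{ij}^2$ over the landmarks of each type. By (21), chi-square tail bounds and a union bound, all these averages are within any prescribed constant of the corresponding $\sigma_{s_ib}$ when $\tau$ is large. This sorts all indices outside $J$ by type and identifies the residual type. A second run, with a disjoint set of landmarks, also sorts $J$.

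It remains to compute the $2m$ columns of $H$. The spectrum of $\mathcal Y$ lies in a fixed interval $[0,b]$ and avoids a fixed neighbourhood of a point $b_0$ in the gap. By Hoeffding's inequality, the polynomial
$$x\mapsto\mathbb P\big(\operatorname{Bin}(N,x/b)\ge Nb_0/b\big)$$
approximates $\mathbf 1_{x>b_0}$ on the spectrum within $p^{-10}$, for some $N=O(\log p)$. This error does not affect the preceding tests. Each column costs $2N$ products, so the total is $O(\log^2p)$. □

## References

[1] Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

[2] Bakshi, A. and Narayanan, S. (2023). Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191.

[3] Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.

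[4] Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

[5] Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *COLT*.

[6] Collins, B., Guionnet, A. and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.* 222.

[7] Costeira, J. and Kanade, T. (1998). A multibody factorization method for independently moving objects. *Int. J. Comput. Vis.* 29.

[8] Couillet, R. and Benaych-Georges, F. (2016). Kernel spectral clustering of large dimensional data. *Electron. J. Stat.* 10.

[9] Fernandez, M., Woodruff, D. P. and Yasuda, T. (2019). Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394.

[10] Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

[11] Huang, J. (2014). Mesoscopic perturbations of large random matrices. arXiv:1412.4193.

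[12] Kacham, P. and Woodruff, D. P. (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

[13] Kammoun, A. and Couillet, R. (2023). Covariance discriminative power of kernel clustering methods. *Electron. J. Stat.* 17, 291–390.

[14] Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

[15] Montanari, A. and Wu, Y. (2022). Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.

[16] Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.

[17] Thouless, D. J., Anderson, P. W. and Palmer, R. G. (1977). Solution of 'Solvable model of a spin glass'. *Philos. Mag.* 35.

[18] Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.

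[19] Williams, C. and Seeger, M. (2001). Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems* 13.

[20] Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.
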